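\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title{Absolute Regularity of Smooth Non-Anticipative Stochastic Processes with Geometrically Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract}. This paper proves that a non-anticipative process is absolutely regular when Wu's dependence coefficients decrease geometrically, the filter has slightly more than one derivative in each input, and the present input acts in a non-degenerate way. No Markov property, invertibility or smallness of the coefficients is required. The result is sharp. Strong mixing can fail under any subgeometric decay, even for infinitely smooth filters. It can fail for Lipschitz filters under any decay whatever. Under the assumptions of the theorem, the mixing can be arbitrarily slow.

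\section{Introduction}

Two kinds of conditions are commonly used to say that a time series is weakly dependent. Mixing conditions compare the joint law of the past and of the remote future with a product law. They apply to all measurable functions of the data, but they are hard to verify. The stability conditions of Wu \cite{Wu} measure how far an observation moves when one past innovation is redrawn. They are easy to verify, but they directly control only regular functions of the data.\\
Many results have therefore been proved twice. The uniform consistency of the Frequency Polygon was obtained under strong mixing by Carbon, Garel and Tran \cite{CGT}, and by Lardjane \cite{Lardjane} for stable processes
\begin{equation}\label{add}
X_n=\mu(\dots,\eps_{n-2},\eps_{n-1})+\eps_n
\end{equation}
whose innovations have a smooth density. The second setting is offered as an alternative to mixing, although its basic examples, the Gaussian ARMA models and the contracting autoregressions with Gaussian noise, are mixing. This raises the question of when stability and smooth noise force mixing.\\
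Some obstructions are classical. Andrews \cite{Andrews} showed that an autoregression with Bernoulli noise need not be strongly mixing. By the theorem of Helson and Sarason \cite{HS}, neither is the Gaussian linear process with transfer function $(1-z)^{1/2}$, which is stable. Positive results are known for linear processes \cite{Gor,PT}, for Markov models \cite{Mok}, and for ARCH and GARCH type recursions under contraction conditions \cite{FSR,DN}. Recently, Heinrichs \cite{Hei} derived absolute regularity from physical dependence under additional regularity assumptions on the densities of the process. For a general nonlinear filter, the densities of long blocks are hard to control, because the recursion which recovers the innovations from the observations may be unstable. The difficulty of proving mixing for such filters was one motive for other notions of weak dependence \cite{DL}.\\
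In this paper, we show that geometric stability and a little smoothness suffice (Theorem \ref{main}). For instance, with Gaussian innovations, a geometrically stable process (\ref{add}) is absolutely regular as soon as the derivatives $\partial^2\mu/\partial\eps_k^2$ are bounded in $L^2$. Theorems \ref{slow} and \ref{rough} show that the geometric decay and the order of smoothness cannot be lowered, and that no rate of mixing can be added to the conclusion. Applications are given in Section \ref{examples}.\\
The proof combines two known tools. The first is the multiplicative ergodic theorem, used as in Pesin's theory \cite{Pesin}. The failure of our result for Lipschitz filters recalls the $C^1$ example of Robinson and Young \cite{RY}. The second is the estimation of total variation distances by integration by parts, with splitting of the noise and approximation by smooth functionals, as in \cite{NP,BC,BCP}. Those estimates concern vectors of fixed dimension. Here the first tool provides weights in which the second becomes uniform in the dimension.\\

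\noindent {\bf Notations.} For two $\sigma$-fields, $\alpha(\mathcal F,\mathcal G)$ is the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\mathcal F$, $B\in\mathcal G$, and $\beta(\mathcal F,\mathcal G)$ is the total variation distance between the joint law and the product law on $\mathcal F\otimes\mathcal G$. We write $\alpha(n)$ and $\beta(n)$ when $\mathcal F=\sigma(X_i,i\le0)$ and $\mathcal G=\sigma(X_i,i\ge n)$. The process is strongly mixing if $\alpha(n)\to0$, and absolutely regular if $\beta(n)\to0$. One has $\alpha(n)\le\beta(n)$. The norm of $L^2(\P)$ is $\|\cdot\|_2$, and $c$, $C$ are positive constants which may change from line to line.

\section{Model and assumptions}

In model (\ref{add}), the $\eps_n$ are i.i.d., centered and square integrable. Let $X_k^*$ be obtained from $X_k$ by replacing $\eps_0$ with an independent copy, and let $\delta_k=\|X_k-X_k^*\|_2$. The assumptions of \cite{Lardjane} are:
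\begin{itemize}
\item[$\mathcal A_1$:] $\E[\mu^2]<\infty$;
\item[$\mathcal A_2$:] $\sum_k\delta_k<\infty$;
\item[$\mathcal A_3$:] $\eps_0$ has a density $f_\eps$ in the Sobolev space $H^2(\R)$.
\end{itemize}
We shall work in a larger model. Let $(\zeta_n)_{n\in\Z}$ be i.i.d. standard Gaussian variables, and let $(\omega_n)_{n\in\Z}$ be an independent i.i.d. sequence in a standard Borel space. We call $(\zeta_n,\omega_n)$ the input at time $n$, and consider a real, square integrable process
\begin{equation}\label{gen}
X_n=G\big(\dots,(\zeta_{n-1},\omega_{n-1}),(\zeta_n,\omega_n)\big)
\end{equation}
with $G$ measurable. The coefficients $\delta_k$ are defined by redrawing the input at time $0$. We assume:
\begin{itemize}
\item[$\mathcal B_1$:] $\delta_k=O(a^k)$ for some $a<1$.
\end{itemize}
Smoothness is required only in the variables $\zeta_k$, taken one at a time. Let $(H_i)_{i\ge0}$ be the orthonormal Hermite polynomials. For each $k$, write $X_0=\sum_iW_{k,i}H_i(\zeta_k)$, where the $W_{k,i}$ are functions of the variables other than $\zeta_k$.
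\begin{itemize}
\item[$\mathcal B_2$:] $\sup_k\sum_i i^s\,\E[W_{k,i}^2]<\infty$ for some $s>1$.
\end{itemize}
This is a Gaussian Sobolev condition of order $s$. It implies that the weak derivatives $\partial_kX_n=\partial X_n/\partial\zeta_k$ exist in $L^2$. The last assumption is:
\begin{itemize}
\item[$\mathcal B_3$:] $\E\log|\partial_0X_0|>-\infty$.
\end{itemize}
It cannot be omitted, since Andrews' process $\sum_k2^{-k}\omega_{n-k}$, with Bernoulli $\omega_n$, satisfies $\mathcal B_1$ and $\mathcal B_2$.

Two facts help to check $\mathcal B_2$. Let $u=\sum_iu_iH_i$, so that $u'=\sum_i\sqrt i\,u_iH_{i-1}$.

\noindent I. Since $i^2\le2i(i-1)+1$, assumption $\mathcal B_2$ holds with $s=2$ if $\sup_k\|\partial_k^2X_0\|_2<\infty$.

\noindent II. Let $(z,z_t)$ be a standard Gaussian pair with correlation $e^{-t}$. Suppose that
\begin{equation}\label{crit}
\E[u'(z)^2]\le K,\qquad \E[(u'(z)-u'(z_t))^2]\le Kt^\kappa\quad(0<t\le1).
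\end{equation}
The second expectation equals $2\sum_iiu_i^2(1-e^{-t(i-1)})$. Hence $\sum_{i>q}iu_i^2\le CKq^{-\kappa}$ for integers $q\ge1$, and $\sum_ii^su_i^2\le CK$ for $s<1+\kappa$. Condition (\ref{crit}) holds if $u'$ is bounded and $\kappa$-H\"older. It holds with $\kappa=1/2$ if $u'$ has bounded variation, because any given point lies between $z$ and $z_t$ with probability at most $C\sqrt t$.

\begin{proposition}\label{embed}
Consider model (\ref{add}) under $\mathcal A_1$, $\mathcal A_3$ and $\delta_k=O(a^k)$, $a<1$. Assume that there are $K<\infty$ and $\kappa\in(0,1]$ with the following property. As a function of any one innovation, for almost every value of the others, $\mu$ is $K$-Lipschitz, and its derivative has $\kappa$-H\"older seminorm at most $K$ or total variation at most $K$. Then $(X_n)$ has the law of a process (\ref{gen}) satisfying $\mathcal B_1$--$\mathcal B_3$.
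\end{proposition}
{\bf Proof}. Let $f_j(x)$ be the infimum of $f_\eps$ on the dyadic interval of length $2^{-j}$ containing $x$, and let $f_{-1}=0$. Since $f_\eps=\sum_{j\ge0}(f_j-f_{j-1})$, the law of $\eps_0$ is a mixture of uniform laws on dyadic intervals. We may thus write $\eps_n=l_n+d_n\Phi(\zeta_n)$, where $\Phi$ is the Gaussian distribution function, $\omega_n=(l_n,d_n)$ and $0<d_n\le1$. This does not change the $\delta_k$.

The density $f_\eps$ is Lipschitz and has a second moment. So, for every $R>0$,
$$\P(d_0<2^{-j})=\int(f_\eps-f_j)\le C(R2^{-j}+R^{-2}).$$
Taking $R=2^{j/3}$ gives $\E\log d_0>-\infty$. As $\partial_0X_0=d_0\Phi'(\zeta_0)$, we get $\mathcal B_3$. Finally, as a function of $\zeta_k$, the derivative $\partial_kX_0$ is bounded and either H\"older or of bounded variation, with uniform bounds. Fact II gives $\mathcal B_2$. $\square$

\section{The linearized filter}

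Assume $\mathcal B_1$--$\mathcal B_3$ in this section and the next. For $n\ge1$, expand
$$X_n=\sum_{\ii}c_{n,\ii}\,H_{i_1}(\zeta_1)\cdots H_{i_n}(\zeta_n),$$
where the $c_{n,\ii}$ are functions of the variables other than $\zeta_1,\dots,\zeta_n$. Set $|\ii|=\max_ki_k$, and fix $\gamma>0$ with $1+2\gamma<\min(s,2)$.

\begin{proposition}\label{decay}
There is $\rho\in(a,1)$ such that, for $1\le k\le n$,
\begin{equation}\label{herm}
\sum_{\ii:\,i_k\ge1}|\ii|^{1+2\gamma}\,\E[c_{n,\ii}^2]\le C\rho^{2(n-k)}.
\end{equation}
In particular, $\|\partial_kX_n\|_2\le C\rho^{n-k}$ for all $k\le n$.
\end{proposition}
{\bf Proof}. The sum $\sum_{i_k\ge1}\E[c_{n,\ii}^2]$ is the squared distance from $X_n$ to the variables which do not involve $\zeta_k$, so it is at most $\delta_{n-k}^2$. Let $b=1-(1+2\gamma)/s$. H\"older's inequality and $\mathcal B_2$ give
$$\sum_{i_k\ge1}i_l^{1+2\gamma}\,\E[c_{n,\ii}^2]\le C\min(\delta_{n-k},\delta_{n-l})^{2b}\le C(\delta_{n-k}\delta_{n-l})^{b}.$$
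Summing over $l$ proves (\ref{herm}). The last claim follows from $\|\partial_kX_n\|_2^2=\sum_\ii i_k\E[c_{n,\ii}^2]$ and stationarity. $\square$\\

We now fix
$$\lambda=\tfrac13\log(1/\rho),\qquad\nu=(1+\gamma)\lambda<\tfrac32\lambda .$$
For $1\le g\le N$ and a random vector $Y=(Y_g,\dots,Y_N)$, define the weighted Jacobian matrix
$$JY=\big(e^{\nu n-\lambda k}\,\partial_kY_n\big)_{g\le n\le N,\ 1\le k\le N}.$$
For a matrix $A$, let $\varsigma(A)=\min_{|u|=1}|A^{\top}u|$, with Euclidean norms. The function $\varsigma$ is 1-Lipschitz for the operator norm. Moreover, $\varsigma(A)\ge c$ if and only if every $v$ can be written as $Ah$ with $|h|\le|v|/c$. Put
$$\varsigma_g=\inf_{N\ge g}\varsigma\big(J(X_g,\dots,X_N)\big).$$
Deleting a row does not decrease $\varsigma$, so $\varsigma_g$ is nondecreasing in $g$.

To bound $\varsigma_g$ from below, we use the multiplicative ergodic theorem in infinite dimension \cite{Ruelle,Thieullen,LL}. The following form is the theorem of Lian and Lu \cite{LL}, in which the Oseledets spaces with exponent larger than $-\lambda'$ have been grouped together.

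\begin{theorem}\label{met}
Let $(M_n)_{n\in\Z}$ be a stationary ergodic sequence of injective bounded operators on a separable Hilbert space, with $\E\log^+\|M_0\|<\infty$. Assume that each $M_n$ is the sum of an operator of finite rank and an operator of norm at most $e^{-\lambda_0}$. Write $M_{n,k}=M_n\cdots M_{k+1}$ for $n\ge k$.

For every $\lambda'<\lambda_0$ outside a countable set, there are bounded projections $\Pi_n$, jointly stationary with $(M_n)$, whose ranges $E_n$ are finite-dimensional (possibly zero) and whose kernels are denoted by $F_n$, such that almost surely $M_nE_{n-1}=E_n$, $M_nF_{n-1}\subset F_n$, $\log^+\|\Pi_n\|=o(n)$, and
$$\sup_{n\ge0}e^{\lambda'n}\|M_{n,0}|_{F_0}\|<\infty,\qquad \sup_{n\ge0}e^{-\lambda'n}\|(M_{n,0}|_{E_0})^{-1}\|<\infty .$$
\end{theorem}

\begin{proposition}\label{right}
Almost surely, $\varsigma_g>0$ for some $g$. Consequently, $\P(\varsigma_g=0)\to0$ as $g\to\infty$.
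\end{proposition}
{\bf Proof}. Consider the Hilbert space of sequences $x=(x_0,x_1,\dots)$ with $\|x\|^2=\sum_i\rho^ix_i^2$, and let $\mathbf e=(1,0,\dots)$. Define
$$\ell_n(x)=\sum_{i\ge1}(\partial_{n-i}X_n)\,x_{i-1},\qquad M_nx=\Big(-\frac{\ell_n(x)}{\partial_nX_n},\,x_0,\,x_1,\dots\Big).$$
By Proposition \ref{decay}, $\E\|\ell_0\|^2<\infty$. Together with $\mathcal B_3$, this gives $\E\log^+\|M_0\|<\infty$. The operator $M_n$ is injective, and it differs from the shift by an operator of rank at most one. The shift has norm $\sqrt\rho=e^{-3\lambda/2}$. We may therefore apply Theorem \ref{met} with some $\lambda'\in(\lambda,\nu)$.

The variables
$$u_k=\sup_{n\ge k}e^{\lambda'(n-k)}\|M_{n,k}|_{F_k}\|,\qquad u_k'=1\vee\sup_{n\ge k}e^{-\lambda'(n-k)}\|(M_{n,k}|_{E_k})^{-1}\|$$
are finite, stationary and at least 1. Both $u_k/u_{k+1}$ and $u'_{k+1}/u'_k$ are at most $1\vee e^{\lambda'}\|M_{k+1}\|$. The increments of $\log u_k$ and of $\log u_k'$ are thus bounded on one side by integrable variables. By Birkhoff's theorem, $k^{-1}\log u_k$ and $k^{-1}\log u'_k$ converge almost surely in $[-\infty,\infty]$. By stationarity they tend to 0 in probability, so both limits are 0. Also, $\log^+(1/|\partial_kX_k|)=o(k)$ almost surely, by $\mathcal B_3$. We fix a realization with these properties. Constants may depend on it until the end of the proof.

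For $k\ge1$ and $n\ge0$, let
$$\Gamma_{n,k}=M_{n,k}(I-\Pi_k)\quad(n\ge k),\qquad \Gamma_{n,k}=-(M_{k,n}|_{E_n})^{-1}\Pi_k\quad(n<k).$$
Then $\Gamma_{n,k}-M_n\Gamma_{n-1,k}$ equals $I$ if $n=k$ and 0 otherwise. For every $b>0$, the preceding bounds give $\|\Gamma_{n,k}\|\le C_be^{bk}e^{-\lambda'(n-k)}$. For a finitely supported sequence $w=(w_k)_{k\ge1}$, set
$$x_n(w)=\sum_k\frac{w_k}{\partial_kX_k}\,\Gamma_{n,k}\mathbf e,\qquad|w|_\nu^2=\sum_ke^{2\nu k}w_k^2 .$$
Since $\lambda'<\nu$, we obtain
\begin{equation}\label{green}
x_n(w)=M_nx_{n-1}(w)+\frac{w_n}{\partial_nX_n}\,\mathbf e,\qquad\|x_n(w)\|\le Ce^{-\lambda'n}|w|_\nu .
\end{equation}

The linear map $w\mapsto x_0(w)$ takes its values in $E_0$, which has finite dimension. Hence there is $g$ such that the sequences supported in $[1,g-1]$ already give its whole range. Let $v$ be supported in $[g,N]$. We can add to $v$ a sequence supported in $[1,g-1]$ so that the sum $w$ satisfies $x_0(w)=0$ and $|w|_\nu\le C|v|_\nu$, with $C$ independent of $v$ and $N$. By (\ref{green}), $x_n(w)$ then has the form $(h_n,\dots,h_1,0,\dots)$, where
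$$\sum_{k=1}^n(\partial_kX_n)\,h_k=v_n\quad(g\le n\le N),\qquad|h_n|\le Ce^{-\lambda'n}|v|_\nu .$$
Thus $J(X_g,\dots,X_N)$ maps $(e^{\lambda k}h_k)$ to $(e^{\nu n}v_n)$. Since $\lambda<\lambda'$, the norm of the first vector is at most $C$ times the norm of the second. This proves $\varsigma_g>0$. $\square$

\section{Absolute regularity}

A change in the remote past moves the future observations by a geometrically small amount. Proposition \ref{right} says that, to first order, this can be undone from time $g$ onwards by a small change of $\zeta_1,\zeta_2,\dots$ We now turn this into a bound in total variation.

Fix $1\le g\le N$ and a $\sigma$-field $\mathcal W$ independent of $(\zeta_1,\dots,\zeta_N)$. With $n$ ranging over $[g,N]$ and $k,l$ over $[1,N]$, put
$$[Y]_0=\sum_ne^{\nu n}\|Y_n\|_2,\qquad[Y]_1=\sum_{n,k}e^{\nu n-\lambda k}\|\partial_kY_n\|_2,$$
$$[Y]_2=\sum_{n,k,l}e^{\nu n-\lambda k-\lambda l}\|\partial_k\partial_lY_n\|_2 .$$
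Let $\varphi$ be a $\mathcal W$-measurable random function from $\R^{N-g+1}$ to $[-1,1]$, of class $C^1$ with uniformly bounded gradient. For $\tau\in(0,1]$, let
$$\theta(A)=\min\big(1,(\varsigma(A)/\tau-1)_+\big),\qquad\Theta(Y)=\E[\theta(JY)\varphi(Y)].$$

\begin{proposition}\label{ibp}
If the coordinates of $Y$ and $Z$ are polynomials in $\zeta_1,\dots,\zeta_N$ with coefficients in $L^2(\mathcal W)$, then
$$|\Theta(Z)-\Theta(Y)|\le C\tau^{-2}\Big([Z-Y]_1+[Z-Y]_0\,\big(1+[Y]_2+[Z]_2\big)\Big),$$
where $C$ depends only on $\lambda$.
\end{proposition}
{\bf Proof}. When $\varsigma(A)>0$, the matrix $A^+=A^\top(AA^\top)^{-1}$ has norm $1/\varsigma(A)$. Its derivative in the direction $B$ is
$$-A^+BA^++(I-A^+A)B^\top(AA^\top)^{-1},$$
whose norm is at most $2\|B\|/\varsigma(A)^2$. Let $R(A)=\theta(A)A^+$, with $R(A)=0$ if $\varsigma(A)\le\tau$. Then $\|R\|\le\tau^{-1}$, and $R$ is $3\tau^{-2}$-Lipschitz for the operator norm.

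For $t\in[0,1]$, set $Y^t=Y+t(Z-Y)$ and $A=JY^t$. Let $v=(e^{\nu n}(Z_n-Y_n))_n$ and $h=R(A)v$. The identity $Ah=\theta(A)v$ gives
$$\theta(A)\,\frac{d}{dt}\varphi(Y^t)=\sum_ke^{-\lambda k}h_k\,\partial_k\big[\varphi(Y^t)\big].$$
Given $\mathcal W$, the vector $h$ is a locally Lipschitz function of $(\zeta_1,\dots,\zeta_N)$, and it has polynomial growth, as do its derivatives. Gaussian integration by parts yields
$$\Big|\E\Big[\theta(A)\frac d{dt}\varphi(Y^t)\Big]\Big|\le\sum_ke^{-\lambda k}\,\E|\zeta_kh_k-\partial_kh_k| .$$
We have
$$|h_k|\le\frac{|v|}\tau,\qquad|\partial_kh_k|\le\frac{|\partial_kv|}{\tau}+\frac{3\|\partial_kA\|\,|v|}{\tau^2},\qquad\Big|\frac d{dt}\theta(A)\Big|\le\frac{\|J(Z-Y)\|}\tau .$$
Bound each norm by the sum of the absolute values of the entries, and apply the Cauchy--Schwarz inequality to the products. Integration over $t$ gives the result. $\square$\\

We can now prove the main theorem. Let $\mathcal F_n$ be generated by the inputs up to time $n$, and let $\bar\beta(n)=\beta(\mathcal F_0,\sigma(X_i,i\ge n))$. This sequence is nonincreasing, and $\beta(n)\le\bar\beta(n)$.

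\begin{theorem}\label{main}
Under $\mathcal B_1$--$\mathcal B_3$, one has $\bar\beta(n)\to0$, so that $(X_n)$ is absolutely regular. In particular, every process (\ref{add}) satisfying the assumptions of Proposition \ref{embed} is absolutely regular.
\end{theorem}
{\bf Proof}. Fix $1\le g\le N$ and $m\ge0$. The constants below do not depend on $g,N,m,j,\tau$ or $\varphi$. Let $X=(X_g,\dots,X_N)$, and let $X'$ be obtained by replacing all the inputs of index at most $-m$ with independent copies. Let $\mathcal W$ be generated by all the variables, copies included, other than $\zeta_1,\dots,\zeta_N$.

The vector $X'$ has the law of $X$ and is independent of $\mathcal F_{-m}$. Hence
\begin{equation}\label{dual}
2\beta(\mathcal F_{-m},\sigma(X))=\sup_\varphi|\E\varphi(X)-\E\varphi(X')|.
\end{equation}
By density in $L^1$, it is enough to take finite sums $\varphi=\sum_i\mathbf 1_{B_i}\varphi_i$, with disjoint $B_i\in\mathcal F_{-m}$ and compactly supported $C^1$ functions satisfying $|\varphi_i|\le1$. Fix such a $\varphi$.

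For $j\ge0$, let $Y^j_n$ be the part of the Hermite expansion of $X_n$ with $|\ii|\le q^2$, where $q=q_{n,j}=2^je^{\lambda n}$. Summing (\ref{herm}) over $k$ shows that $\sum_\ii|\ii|^{1+2\gamma}\E[c_{n,\ii}^2]\le C$. From this bound and (\ref{herm}), we get
\begin{eqnarray*}
\|X_n-Y_n^j\|_2&\le&Cq^{-1-2\gamma},\\
\|\partial_k(X_n-Y_n^j)\|_2&\le&Cq^{-2\gamma}\rho^{n-k},\\
\|\partial_k\partial_lY_n^j\|_2&\le&Cq^{1-2\gamma}\rho^{(n-k)/2}\rho^{(n-l)/2}
\end{eqnarray*}
for $k,l\le n$. The derivatives vanish if $k>n$ or $l>n$. Since $e^\lambda\sqrt\rho<1$, the weighted sums over $k$ and $l$ are geometric. In each of the three cases, the remaining sum over $n$ is at most $\sum_ne^{-\gamma\lambda n}$. Therefore
$$[X-Y^j]_0\le C2^{-(1+2\gamma)j},\qquad[X-Y^j]_1\le C2^{-2\gamma j},\qquad[Y^j]_2\le C2^{(1-2\gamma)j}.$$
Proposition \ref{ibp} gives $|\Theta(Y^{j+1})-\Theta(Y^j)|\le C\tau^{-2}4^{-\gamma j}$. Moreover, $Y^j\to X$ and $JY^j\to JX$ in $L^2$, so that $\Theta(Y^j)\to\Theta(X)$. Hence
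\begin{equation}\label{tele}
|\Theta(X)-\Theta(Y^j)|\le C\tau^{-2}4^{-\gamma j}.
\end{equation}
The same bounds hold for $X'$ and its truncations $Y'^j$.

Next, $\|X_n-X_n'\|_2\le2\sum_{k\ge n+m}\delta_k\le C\rho^{n+m}$. Truncation is an orthogonal projection, and the truncated variables have degree at most $q^2$ in each $\zeta_k$. So
$$\|Y^j_n-Y'^j_n\|_2\le C\rho^{n+m},\qquad\|\partial_k(Y_n^j-Y_n'^j)\|_2\le Cq\rho^{n+m}.$$
As $e^{\nu+\lambda}\rho<1$, we get $[Y^j-Y'^j]_0\le C\rho^m$ and $[Y^j-Y'^j]_1\le C2^j\rho^m$. By Proposition \ref{ibp} again,
\begin{equation}\label{cross}
|\Theta(Y^j)-\Theta(Y'^j)|\le C\tau^{-2}2^j\rho^m .
\end{equation}
Finally, $|\E\varphi(X)-\Theta(X)|\le\P(\varsigma_g<2\tau)$, and likewise for $X'$. We combine this with (\ref{dual})--(\ref{cross}) and let $N\to\infty$:
$$\bar\beta(g+m)\le\P(\varsigma_g<2\tau)+C\tau^{-2}\big(4^{-\gamma j}+2^j\rho^m\big).$$
Letting $m\to\infty$, then $j\to\infty$, then $\tau\to0$, we obtain $\lim_n\bar\beta(n)\le\P(\varsigma_g=0)$. Proposition \ref{right} concludes the proof. $\square$

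\section{Sharpness of the assumptions}

The processes of this section have the form (\ref{add}) with standard Gaussian innovations $\eps_n=\zeta_n$. Thus $\mathcal A_3$ and $\mathcal B_3$ hold. We fix a nondecreasing $C^\infty$ function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, such that $\int_0^1\log(1/\chi)<\infty$. One may take $\chi(t)=\exp(-t^{-1/2})$ for small $t>0$.

The first theorem concerns processes
\begin{equation}\label{sum}
X_n=\eps_n+\sum_{k\ge1}\mu_k(\eps_{n-k}),\qquad\E\mu_k(\eps_0)=0 .
\end{equation}
We say that (\ref{sum}) is smooth with memory $(a_k)$ if $\|\mu_k^{(r)}\|_\infty\le C_ra_k$ for all $k,r\ge1$. For summable $(a_k)$, this implies $\delta_k=O(a_k)$, and $\mathcal B_2$ holds for every $s$.

\begin{theorem}\label{slow}
\begin{itemize}
\item[$(i)$] For every positive summable sequence with $a_k^{1/k}\to1$, some process (\ref{sum}) is smooth with memory $(a_k)$ and is not strongly mixing.
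\item[$(ii)$] For every sequence $t_n\to0$, some process (\ref{sum}) is smooth with memory $(e^{-k})$ and satisfies $\alpha(n)\ge t_n$ for infinitely many $n$.
\end{itemize}
\end{theorem}
{\bf Proof}. In case $(i)$, let $w(k)=\sup_{l\ge1}\min(1,k/l)\log^+(1/a_l)$. Then $e^{-w(k)}\le a_k$ and $w(k)=o(k)$. In case $(ii)$, let $w(k)=k$. In both cases $w$ is nondecreasing and subadditive.

Given even integers $m_j$, put $L_j=2^{-j}m_j$ in case $(i)$ and $L_j=5m_j$ in case $(ii)$. Let $\eta_j=e^{-L_j}$ and $p_j=2^{-j}/L_j$, and define $x_j$ by $\P(\eps_0\ge x_j)=p_j$. We choose the $m_j$ inductively, so large that $m_{j+1}\ge8m_j$, $x_1\ge2$, $x_{j+1}\ge x_j+1$ and
\begin{equation}\label{growth}
m_j\eta_je^{w(4m_j)}\le2^{-j-1},\qquad m_j\sum_{i>j}m_i\eta_i\le4^{-j}\eta_j .
\end{equation}
In case $(ii)$, we also require $t_{m_j/2}\le4^{-j}$.

{\em The process.} Define
$$\psi(x)=K\int_x^\infty\frac1{1+e^y}\prod_j\big(\eta_j+(1-\eta_j)\chi(x_j-y)\big)\,dy .$$
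This function is positive, decreasing and convex. The factors of the product vary on disjoint intervals, so every derivative of $\psi$ of order at least one is bounded. At $y=\eps_0$, the logarithm of the $j$-th factor has $L^1$ norm at most $2^{-j}+C\Phi'(x_j-1)$, which is summable. We can thus choose $K$ so that $\E\log|\psi'(\eps_0)|=7$. For large $j$, we have $\psi\le\eta_j/2$ on $[x_j,\infty)$.

Let $c_k=\eta_j$ if $3m_j<k\le4m_j$, and $c_k=0$ for the other $k$. Define $(b_k)$ by $\sum b_kz^k=(1-\sum c_kz^k)^{-1}$. By (\ref{growth}) and subadditivity, $b_0=1$, $b_k\ge0$ and $\sum b_ke^{w(k)}\le2$. With $\bar\psi=\E\psi(\eps_0)$, set
$$U_n=\eps_n+\psi(\eps_{n-1})-\bar\psi,\qquad X_n=\sum_{k\ge0}b_kU_{n-k}=U_n+\sum_{k\ge1}c_kX_{n-k}.$$
This is (\ref{sum}) with $\mu_k(x)=b_kx+b_{k-1}(\psi(x)-\bar\psi)$. It is smooth with memory $(e^{-w(k)})$.

{\em Two past events.} Fix a large $j$, and write $m=m_j$, $\eta=\eta_j$. Let
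$$S_n=\sum_{3m<k\le4m}X_{n-k},\qquad B_\pm=\{\pm S_n\ge2\ \text{ for all }1\le n\le2m\}.$$
These events belong to $\sigma(X_i,i\le-m)$. Since $\sum\delta_k<\infty$, the partial sums of $(X_n)$ satisfy the functional central limit theorem \cite{Hannan,Wu}. The limiting variance is $(\sum b_k)^2\,\mathrm{Var}(\eps_0+\psi(\eps_0))>0$. Wiener measure charges every nonempty open set of paths, so $\P(B_\pm)\ge c$ for large $j$.

{\em A future event.} For $n\ge1$, the variable
$$V_n=X_n+\bar\psi-\sum_{k\le4m_{j-1}}c_kX_{n-k}=\eps_n+\psi(\eps_{n-1})+r_n$$
is a function of $(X_i,i\ge-m/2)$. Here $r_n=\eta S_n+\sum_{k>4m}c_kX_{n-k}$. Define
$$\hat\eps_0=2^j,\qquad\hat\eps_n=V_n-\psi(\hat\eps_{n-1}),\qquad T=\{\hat\eps_{2m}<-2^j\}.$$
The errors $D_n=\eps_n-\hat\eps_n$ satisfy
$$D_n=\psi(\hat\eps_{n-1})-\psi(\eps_{n-1})-r_n .$$
By (\ref{growth}) and Markov's inequality, outside an event of probability $O(4^{-j})$ we have $|\eps_0|,|\eps_{2m}|\le2^j$ and $|r_n-\eta S_n|\le\eta$ for $1\le n\le2m$. We argue outside this event.

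On $B_+$, we have $r_n\ge0$ and $D_0\le0$. Since $\psi$ decreases, $D_n\le0$ for all $n\le2m$, and $T$ does not occur.

On $B_-$, we have $r_n\le-\eta$, and convexity gives $D_n\ge|\psi'(\eps_{n-1})|\,D_{n-1}$. Let $t$ be the first positive time at which $\eps_t\ge x_j$. If $t\le m$, then $D_{t+1}\ge\eta/2$, because $\psi>0$. Let $Q$ be the event that $t\le m$ and $\prod_{t<i<2m}|\psi'(\eps_i)|\ge e^{6m}$. On $B_-\cap Q$,
$$D_{2m}\ge\eta e^{6m}/2\ge e^m/2>2^{j+1},$$
so $T$ occurs. The event $Q$ is independent of $B_-$. By the law of large numbers applied after the stopping time $t$, we have $\P(Q)\ge c\min(1,mp_j)$.

It follows that $\P(T\mid B_-)-\P(T\mid B_+)\ge c\min(1,mp_j)-C4^{-j}$. Since $\P(B_\pm)\ge c$,
$$\alpha(m_j/2)\ge c\min(1,m_jp_j)-C4^{-j}.$$
We have $m_jp_j=1$ in case $(i)$ and $m_jp_j=2^{-j}/5$ in case $(ii)$. Both claims follow. $\square$\\

The second theorem shows that $\mathcal B_2$ cannot be weakened to $s=1$, however much $\mathcal B_1$ is strengthened short of finite memory.

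\begin{theorem}\label{rough}
For every positive sequence $(a_k)$, there is a process (\ref{add}) with Gaussian innovations which satisfies $\mathcal A_1$--$\mathcal A_3$ and is not strongly mixing, although $\mu$ is $C^\infty$ in each variable and $|\partial X_n/\partial\eps_{n-k}|\le Ca_k$ everywhere, for $k\ge1$.
\end{theorem}
{\bf Proof}. {\em The process.} Let $\varpi$ be a $C^\infty$ function of period 1, constant near the integers, with $0<\varpi\le1/20$ and $\int_0^{1/4}\varpi\ge\frac45\int_0^1\varpi$. Given reciprocals of positive integers $\eta_j$, define $\phi$ by $\phi(0)=0$ and
$$(\phi^{-1})'(y)=\varpi(y/\eta_j)\ \text{ on }[j,j+1),\ j\ge1,\qquad(\phi^{-1})'(y)=\varpi(y)\ \text{ for }y<1 .$$
Then $\phi$ is $C^\infty$ and $20\le\phi'\le C$. The numbers $p_j=\P(j\le\phi(\eps_0)<j+1)$ do not depend on the $\eta_i$. Let $I_j$ be the set of $y\in[j,j+1)$ such that $y/\eta_j$ has fractional part less than $1/4$, and let $I_j'=[j,j+1)\setminus I_j$.

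Choose integers $0=m_0<m_1<\cdots$ such that $m_jp_j\to\infty$ and $m_j\P(\eps_0>m_{j-1}+1)\to\infty$. Then choose the $\eta_j$ so small that $\eta_{j+1}\le\eta_j/100$, $\P(\phi(\eps_0)\in I_j)\ge3p_j/4$ and
$$\eta_j\|\chi'\|_\infty\le2^{-j}\min\big(1/(4m_j),a_1,\dots,a_{4m_j}\big).$$
Set
$$S^j_n=\sum_{3m_j<k\le4m_j}\eps_{n-k},\qquad Z^j_n=\frac{\eta_j}2\,\chi(S_n^j)\prod_{k=1}^{4m_j}\chi(m_j-\eps_{n-k}),$$
$$Z_n=\sum_jZ_n^j,\qquad X_n=\eps_n-\phi(\eps_{n-1})+Z_n .$$
We have $0\le Z_n\le1$ and $|\partial Z_n/\partial\eps_{n-k}|\le a_k$. The Lipschitz constants of the $Z_n^j$ in their separate variables have total sum at most 1. In particular, any sum of the $Z_n^j$ over $j$ is 1-Lipschitz for the supremum norm. The process thus has the stated regularity and satisfies $\mathcal A_1$--$\mathcal A_3$.

Let $\eps'$ be another innovation sequence, and let $\Delta_n=\phi(\eps'_n)-\phi(\eps_n)$. Then $|\eps_n'-\eps_n|\le|\Delta_n|/20$. Whenever $X_n=X_n'$,
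\begin{equation}\label{back}
\Delta_{n-1}=\eps_n'-\eps_n+Z_n'-Z_n,\qquad\text{hence}\quad|\Delta_{n-1}|\le|\Delta_n|/20+1 .
\end{equation}
Write $m=m_j$ and $\eta=\eta_j$. Limits below are taken as $j\to\infty$.

{\em The past.} Let $\mathcal P=\sigma(X_n,n\le-m)$, and let $\eps'$ be a conditionally independent copy of $\eps$ given $\mathcal P$. Then (\ref{back}) holds for $n\le-m$. The variables $\Delta^*_n=\sup_{i\le n}|\Delta_i|$ therefore satisfy $\Delta^*_{-m}\le|\Delta_{-m}|+2$, and $\Delta^*_{n-1}\le\Delta_n^*/10$ for $n\le-m$. So $\E\sum_{i\le-m}|\eps_i'-\eps_i|\le C$. With $\tilde S_n=\E[S_n^j\mid\mathcal P]$, this gives
\begin{equation}\label{past}
\E\max_{1\le n\le2m}|S_n^j-\tilde S_n|\le C.
\end{equation}
The events $B_\pm=\{\pm\tilde S_n\ge\sqrt m\text{ for all }1\le n\le2m\}$ belong to $\mathcal P$. By (\ref{past}) and Donsker's theorem, $\liminf\P(B_\pm)>0$.

{\em The future.} Let $\mathcal G=\sigma(X_n,n\ge1)$, and now let $\eps'$ be a conditionally independent copy of $\eps$ given $\mathcal G$. We claim that
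\begin{equation}\label{sep}
\E\big[\P(B_-\mid\mathcal G)\,\P(B_+\mid\mathcal G)\big]=\P(\eps\in B_-,\ \eps'\in B_+)\longrightarrow0 .
\end{equation}
Each of $\eps$ and $\eps'$ is an i.i.d. Gaussian sequence. So, on the event in (\ref{sep}) and outside a set of probability $o(1)$:
\begin{itemize}
\item[(a)] $Z_n'^j-Z_n^j=\eta/2$ for $1\le n\le2m$, by (\ref{past}) and because $\max_{|i|\le4m}\eps_i'\le m-1$;
\item[(b)] $\eps_t>m_{j-1}+1$ for some $t\in[1,m]$;
\item[(c)] among the $n\in[m,2m)$, more than $mp_j/2$ satisfy $\phi(\eps_n)\in I_j$, and fewer than $mp_j/2$ satisfy $\phi(\eps_n')\in I_j'$.
\end{itemize}
We show that these properties are incompatible. Relation (\ref{back}) holds for all $n\ge1$, and $20^{-n}\Delta_n\to0$ almost surely. Iterating it gives $|\Delta_n|\le2$ for $n\ge0$. In particular, $\eps'_t>m_{j-1}$. For $i<j$ and $n>t$, the terms $Z^i_n$ and $Z_n'^i$ therefore either both vanish or involve only innovations of index larger than $t$. With $D=\sup_{n\ge t}|\Delta_n|$, we deduce from (\ref{back}) that
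$$|\Delta_{n-1}-(Z_n'^j-Z_n^j)|\le D/10+\eta/100\qquad(n>t).$$
As $|Z_n'^j-Z_n^j|\le\eta/2$, this gives $D\le0.6\,\eta$. By (a), we then have $0.43\,\eta\le\Delta_n\le0.57\,\eta$ for $m\le n<2m$. For these $n$, the relation $\phi(\eps_n)\in I_j$ implies $\phi(\eps'_n)\in I_j'$. This contradicts (c) and proves (\ref{sep}).

Finally, $\E|\P(B_\pm\mid\mathcal G)-\P(B_\pm)|\le2\alpha(m)$. If the process were strongly mixing, (\ref{sep}) would give $\P(B_-)\P(B_+)\to0$, which is false. $\square$

\section{Examples}\label{examples}

Throughout this section, $0<a<1$.

\subsection{Nonlinear moving averages}

Let the innovations satisfy $\mathcal A_3$, let $a_k=O(a^k)$, and consider
$$X_n=\eps_n+r\Big(\sum_{k\ge1}a_k\eps_{n-k}\Big),$$
where $r$ is Lipschitz and $r'$ is H\"older or of bounded variation. Proposition \ref{embed} applies, so the process is absolutely regular. This covers the threshold function $r(x)=b_1\max(x,0)+b_2\min(x,0)$ for all real $b_1$ and $b_2$. It also covers finite sums of such terms, that is, neural networks with one hidden layer.

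\subsection{Volterra series}

Every Gaussian Volterra series of finite order
$$X_n=\sum_{p=1}^P\ \sum_{k_1,\dots,k_p\ge0}a_{k_1,\dots,k_p}\,\zeta_{n-k_1}\cdots\zeta_{n-k_p},\qquad|a_{k_1,\dots,k_p}|\le Ca^{\max_ik_i},$$
is absolutely regular, with no further condition on the kernels. Assumptions $\mathcal B_1$ and $\mathcal B_2$ are immediate. Unless the process is constant, we can shift the time index so that $\partial_0X_0$ is not the zero variable. It is an $L^2$ limit of Gaussian polynomials of degree at most $P$. The inequality of Carbery and Wright \cite{CW} then gives $\P(|\partial_0X_0|\le t\|\partial_0X_0\|_2)\le Ct^{1/P}$, which implies $\mathcal B_3$. We do not know whether the mixing rate is always geometric for this family.

\subsection{Exponential volatility models}

Consider Nelson's model \cite{Nelson} of infinite order,
$$X_n=\zeta_n\exp\Big(\sum_{k\ge1}a_k\big(\zeta_{n-k}+b|\zeta_{n-k}|\big)\Big),\qquad a_k=O(a^k).$$
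Here $X_n$ is a product of independent factors, and $\delta_k=O(|a_k|)$. Each factor satisfies (\ref{crit}) with $\kappa=1/2$, uniformly in $k$, which gives $\mathcal B_2$. The variable $\log\partial_0X_0$ is integrable. The process is thus absolutely regular, whether or not the volatility can be recovered from past observations.

\subsection{The Frequency Polygon}

The processes of Theorems \ref{slow} and \ref{rough} satisfy $\mathcal A_1$--$\mathcal A_3$. By \cite{Lardjane}, their Frequency Polygon with bin width $(n^{-1}\log n)^{1/3}$ has uniform error $O((n^{-1}\log n)^{1/3})$ almost surely. Results based on strong mixing cannot give this conclusion for the whole class $\mathcal A_1$--$\mathcal A_3$, even if an arbitrarily fast positive bound is imposed on $\delta_k$. The smooth, geometrically stable members of the class are all mixing, by Theorem \ref{main}, but no prescribed mixing rate covers them all.

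\begin{thebibliography}{99}
\bibitem{Andrews} D.W.K. Andrews, Non-strong mixing autoregressive processes, J. Appl. Probab. 21 (1984) 930--934.
\bibitem{BC} V. Bally, L. Caramellino, Convergence and regularity of probability laws by using an interpolation method, Ann. Probab. 45 (2017) 1110--1159.
\bibitem{BCP} V. Bally, L. Caramellino, G. Poly, Regularization lemmas and convergence in total variation, Electron. J. Probab. 25 (2020).
\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, Math. Res. Lett. 8 (2001) 233--248.
\bibitem{CGT} M. Carbon, B. Garel, L.T. Tran, Frequency polygons for weakly dependent processes, Statist. Probab. Lett. 33 (1997) 1--13.
\bibitem{DL} P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, Stochastic Process. Appl. 84 (1999) 313--342.
\bibitem{DN} P. Doukhan, M.H. Neumann, Absolute regularity of semi-contractive GARCH-type processes, J. Appl. Probab. 56 (2019) 91--115.
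\bibitem{FSR} P. Fryzlewicz, S. Subba Rao, Mixing properties of ARCH and time-varying ARCH processes, Bernoulli 17 (2011) 320--346.
\bibitem{Gor} V.V. Gorodetskii, On the strong mixing property for linear sequences, Theory Probab. Appl. 22 (1977) 411--413.
\bibitem{Hannan} E.J. Hannan, The central limit theorem for time series regression, Stochastic Process. Appl. 9 (1979) 281--289.
\bibitem{Hei} F. Heinrichs, A note on physical dependence and mixing conditions for triangular arrays, arXiv:2602.04250 (2026).
\bibitem{HS} H. Helson, D. Sarason, Past and future, Math. Scand. 21 (1967) 5--16.
\bibitem{Lardjane} S. Lardjane, Strong uniform consistency of the Frequency Polygon density estimator for stable non-anticipative stochastic processes, arXiv preprint (2022).
\bibitem{LL} Z. Lian, K. Lu, Lyapunov exponents and invariant manifolds for random dynamical systems in a Banach space, Mem. Amer. Math. Soc. 206 (2010), no. 967.
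\bibitem{Mok} A. Mokkadem, Propri\'et\'es de m\'elange des processus autor\'egressifs polynomiaux, Ann. Inst. H. Poincar\'e Probab. Statist. 26 (1990) 219--260.
\bibitem{Nelson} D.B. Nelson, Conditional heteroskedasticity in asset returns: a new approach, Econometrica 59 (1991) 347--370.
\bibitem{NP} I. Nourdin, G. Poly, Convergence in total variation on Wiener chaos, Stochastic Process. Appl. 123 (2013) 651--674.
\bibitem{Pesin} Ya.B. Pesin, Characteristic Lyapunov exponents and smooth ergodic theory, Russian Math. Surveys 32 (1977) 55--114.
\bibitem{PT} T.D. Pham, L.T. Tran, Some mixing properties of time series models, Stochastic Process. Appl. 19 (1985) 297--303.
\bibitem{RY} C. Robinson, L.-S. Young, Nonabsolutely continuous foliations for an Anosov diffeomorphism, Invent. Math. 61 (1980) 159--176.
\bibitem{Ruelle} D. Ruelle, Characteristic exponents and invariant manifolds in Hilbert space, Ann. of Math. 115 (1982) 243--290.
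\bibitem{Thieullen} P. Thieullen, Fibr\'es dynamiques asymptotiquement compacts. Exposants de Lyapounov. Entropie. Dimension, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 4 (1987) 49--97.
\bibitem{Wu} W.B. Wu, Nonlinear system theory: another look at dependence, Proc. Natl. Acad. Sci. USA 102 (2005) 14150--14154.
\end{thebibliography}

\end{document}
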